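# A Distance Covariance-based Estimator: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Tsyawo and Soale (arXiv:2102.07008) asserts that their Minimum Dependence estimator is asymptotically linear and normal. As stated, the theorem is false. Its hypotheses allow the estimator to be inconsistent, its influence function has the wrong sign, and its covariance matrix omits a term. This paper gives counterexamples and proves a corrected theorem, which yields the stated limit law in every case where that law is true. The proof writes the criterion as a single fourth-order $U$-statistic and controls the remainder with one variance bound. It needs no first-order condition, no empirical process theorem, and no moment of the disturbance.

*Keywords:* distance covariance, instrumental variables, identification, $U$-statistics

*JEL classification:* C13, C14, C26

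## 1 Introduction

An instrument can carry information about an endogenous covariate without shifting its mean. To use such information, Tsyawo and Soale (2021, TS hereafter) minimise the distance covariance (dCov) between a parametrised disturbance $U(\theta)$ and instruments $Z$. They call the minimiser $\widehat\theta_n$ the Minimum Dependence estimator (MDep). Their main result, Theorem 3, builds on their identification and consistency theorems. In notation recalled below, it claims that

$$
\sqrt n(\widehat\theta_n-\theta_o)=-\mathcal H^{-1}\frac2{\sqrt n}\sum_{i=1}^n\psi^{(1)}(W_i)+o_p(1) \tag{1.1}
$$

and

$$
\sqrt n(\widehat\theta_n-\theta_o)\xrightarrow{d}\mathcal N(0,\mathcal H^{-1}\Omega\mathcal H^{-1}). \tag{1.2}
$$

**These claims cannot be proved in their stated generality, because they are false.** There are three separate problems.

1. Under either exogeneity condition of TS, all their hypotheses can hold while $\widehat\theta_n$ is inconsistent.
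2. Centring the instrument distances at sample means can have a first-order effect, which both displays omit.
3. The sign in (1.1) is reversed.

This paper proves a corrected statement. Under the hypotheses of TS, whenever $\widehat\theta_n$ is consistent,

$$
\sqrt n(\widehat\theta_n-\theta_o)=\mathcal H^{-1}\frac2{\sqrt n}\sum_{i=1}^n\Big(\psi^{(1)}(W_i)-\mathbb E\big[\psi^{(1)}(W_i)\mid Z_i\big]\Big)+o_p(1).
$$

Consistency holds if $\theta_o$ is the only minimiser of the population criterion. Since (1.2) itself implies consistency, the added hypothesis excludes no case in which (1.2) is true.

Two observations keep the proof short. First, the criterion is exactly a $U$-statistic of order four, so the estimated centring needs no separate approximation. Second, on a ball of radius $\rho$, the linearisation error of its kernel has a Lipschitz constant whose first two moments are $O(\rho)$. One finite net, rescaled to dyadic radii, then gives a quadratic expansion from which the rate and the limit law follow together.

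Section 2 reviews earlier work. Section 3 gives the counterexamples and defines the estimator. Section 4 states the results, and Section 5 concludes. The Appendix contains the proofs, with that of the corrected theorem in Appendices B and C. Numbered references to TS are to the revised version with two exogeneity conditions.

**Notation:** A dagger marks an independent copy, $\widetilde\xi:=\xi-\xi^\dagger$, and $\widetilde\xi_{ij}:=\xi_i-\xi_j$. Inside kernels, $[W,W^\dagger]$ is identified with $[W_1,W_2]$. Independence is written $\perp$, and $\operatorname{sgn}(u):=1-2\cdot\mathbb 1\{u\le0\}$. The letter $C$ denotes finite constants that depend only on the model and the distribution of the data.

## 2 Related Literature

The dCov measure is due to Székely, Rizzo and Bakirov (2007), and its unbiased estimator to Székely and Rizzo (2014). That estimator is known to be a fourth-order $U$-statistic; see Huo and Székely (2016) and Yao, Zhang and Shao (2018). The four-point weight used below appears in Lyons (2013). Martinoli, Di Francesco, Moneta and Seri (2026) obtain asymptotic normality for a dCov minimiser in independent component analysis, under moment conditions on the errors.

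Saengkyongam, Henckel, Pfister and Peters (2022, Section 2) already show that dependence of every non-trivial linear combination of covariates on $Z$ does not imply identification from independence. Example 3.1 is an instance of their observation that also meets the density and Hessian conditions of TS.

The argument of TS is the closest to the present one. It derives an approximate first-order condition, replaces estimated weights by population weights, and verifies the four conditions of a stochastic equicontinuity lemma of Honoré and Powell (1994). General treatments such as Sherman (1993) and Arcones, Chen and Giné (1994) rest on $U$-process theory. The elementary method of Hjort and Pollard (1993) requires convexity, which the MDep criterion lacks.

Covering shrinking shells and bounding variances is an idea of Huber (1967). Here it is applied to the criterion rather than the score, and the net does not depend on $n$. The final comparison with the minimiser of a quadratic is standard; see van der Vaart (1998, proof of Theorem 5.23).

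## 3 The MDep Estimator

### 3.1 Motivating examples

Consider the scalar model $Y=X\theta_o+U$. Let $Z\sim\mathrm{Ber}(1/2)$, let $\zeta$ be uniform on $\{-1,1\}$, and let $\varepsilon,\xi\sim\mathcal N(0,1)$, all independent. Each example satisfies every hypothesis of Theorem 3 of TS, as Appendix E verifies.

**Example 3.1 (Independence without identification).** Let $X=2\zeta Z$, $Y=\zeta+\varepsilon$, and $\Theta=[-2,2]$. Both $Y$ and $Y-X=\zeta(1-2Z)+\varepsilon$ are independent of $Z$. The same data satisfy the hypotheses with $\theta_o=0$ and with $\theta_o=1$. No estimator can converge to both.

**Example 3.2 (Heteroskedasticity).** Let $X=\xi Z$, $Y=U=\varepsilon\sqrt{2-Z}$, and $\Theta=[-2,2]$. The true value $\theta_o=0$ is a strict local *maximum* of the population criterion, and $|\widehat\theta_n|\to1$ almost surely.

**Example 3.3 (Incorrect variance).** Take Example 3.1 with $\Theta=[-1/2,1/2]$ and $\theta_o=0$. The MDep is now consistent and asymptotically normal. Its asymptotic variance is less than $40\%$ of the value in (1.2).

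### 3.2 The dCov measure

Put $m(z):=\mathbb E\|z-Z\|$, $\mu:=\mathbb E[m(Z)]$, and

$$
h(z_a,z_b):=\|z_a-z_b\|-m(z_a)-m(z_b)+\mu .
$$

Write $\mathcal Z:=h(Z,Z^\dagger)$ and $\mathcal Z_{ij}:=h(Z_i,Z_j)$. The squared dCov between an integrable scalar $\Upsilon$ and $Z$ is $\mathbb E[\mathcal Z|\widetilde\Upsilon|]$. The definitions and the triangle inequality give

$$
\mathbb E[h(z,Z)]=0,\qquad \big|\|z_a-z_b\|-m(z_a)\big|\le m(z_b),\qquad |h(z_a,z_b)|\le2m(z_b)+\mu. \tag{3.1}
$$

With $a_{ij}:=\|Z_i-Z_j\|$, $A_i:=\sum_la_{il}$, and $A:=\sum_iA_i$, the sample weights are

$$
\mathcal Z_{ij,n}:=a_{ij}-\frac{A_i+A_j}{n-2}+\frac{A}{(n-1)(n-2)},\qquad i\ne j.
$$

### 3.3 Model specification

An observation is $W=[Y,X,Z]$, where $Y=G(\theta_{o,c}+g(X\theta_o)+U)$. The functions $G$ and $g$ are known, and $G$ is invertible. Set $U(\theta):=G^{-1}(Y)-g(X\theta)$, so that $\widetilde U(\theta_o)=\widetilde U$.

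As in the examples of TS, $X$ has no constant component. A constant is independent of $Z$, so including one would make Assumption 2 below impossible to satisfy.

### 3.4 Estimation

For $n\ge4$, the MDep is any measurable minimiser over $\Theta$ of

$$
Q_n(\theta):=\frac1{n(n-3)}\sum_{i\ne j}\mathcal Z_{ij,n}\big(|\widetilde U_{ij}(\theta)|-|\widetilde U_{ij}|\big).
$$

The population criterion is $Q(\theta):=\mathbb E[\mathcal Z(|\widetilde U(\theta)|-|\widetilde U|)]$. Denote its set of minimisers in $\Theta$ by $\Theta_*$.

## 4 Asymptotic Theory

Let $X^g(\theta):=-\partial U(\theta)/\partial\theta'=g'(X\theta)X$, a row vector, and let $X^{gg}(\theta)$ be its derivative. An omitted argument means $\theta_o$. Let $\mathcal F$ be the sigma-algebra generated by $[X,Z,X^\dagger,Z^\dagger]$. The assumptions below are those of TS, with their numbering.

### 4.1 Regularity conditions

Define the $\mathcal F$-measurable envelopes

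$$
\omega:=1\vee|\mathcal Z|,\qquad M:=1\vee\sup_\theta\|\widetilde{X^g}(\theta)\|,\qquad N:=\sup_\theta\|\widetilde{X^{gg}}(\theta)\|.
$$

Derivatives and suprema are taken over the convex hull of $\Theta$, as the mean-value expansions of TS also require. This reading changes nothing if $\Theta$ is convex or the model is linear.

**Assumption 1 (Regularity).**

(a) $U(\theta)$ is measurable in the data and twice continuously differentiable in $\theta$, and $\mathbb P(g'(X\theta)=0)<1$ on $\Theta$.

(b) $\mathbb E[(\omega M)^4+(\omega N)^2+\|\widetilde Z\|^4]<\infty$.

(c) $\Theta$ is compact.

### 4.2 Identification and consistency

**Assumption 2 (Relevance).** $X\tau\not\perp Z$ for every $\tau\neq0$.

**Assumption 3 (Exogeneity I).** $U\perp Z$.

**Assumption 3′ (Exogeneity II).** $\operatorname{med}[\widetilde U\mid\mathcal F]=0$ almost surely.

Theorem 1 of TS claims that Assumptions 1 and 2, with either exogeneity condition, force $\Theta_*=\{\theta_o\}$. Examples 3.1 and 3.2 refute the two cases. In the first, their Lemma A.1 passes from $X\tau\not\perp Z$ to $U-X\tau\not\perp Z$. In the second, their Lemma A.3 applies non-negativity of dCov after conditioning, although $\mathcal Z$ is then no longer centred. The following result is valid.

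**Theorem 1.** *Under Assumptions 1 and 3, $Q(\theta)\ge0$, with equality if and only if $U(\theta)\perp Z$. In particular, $\Theta_*=\{\theta_o\}$ in each of these cases:*

*(a) $\mathbb E[g(X\theta)-g(X\theta_o)\mid Z]$ is non-degenerate for every $\theta\in\Theta\setminus\{\theta_o\}$;*

*(b) $g$ is the identity, Assumption 2 holds, $U\perp[X,Z]$, and the characteristic function of $U$ is non-zero on a dense set.*

**Assumption 4.** $W_1,W_2,\dots$ are independent copies of $W$.

**Theorem 2.** *Under Assumptions 1 and 4, $\Theta_*$ is non-empty and compact, and $\operatorname{dist}(\widehat\theta_n,\Theta_*)\to0$ almost surely.*

### 4.3 Asymptotic normality

Let $F$ and $f$ be the distribution function and density of $\widetilde U$ given $\mathcal F$. As in TS, define

$$
\psi:=\mathcal Z\operatorname{sgn}(\widetilde U)\widetilde{X^g}',\qquad \psi^{(1)}(W):=\mathbb E[\psi\mid W],\qquad \Omega:=4\mathbb E[\psi^{(1)}(W)\psi^{(1)}(W)'],
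$$

$$
\mathcal H:=2\mathbb E\big[f(0)\mathcal Z\widetilde{X^g}'\widetilde{X^g}\big]+\mathbb E\big[\mathcal Z\operatorname{sgn}(\widetilde U)\widetilde{X^{gg}}\big].
$$

**Assumption 5.**

(a) $\theta_o$ lies in the interior of $\Theta$.

(b) The density $f$ exists and is continuous. Almost surely, it is bounded above by a constant, and bounded below by a positive constant on a fixed neighbourhood of zero.

(c) $\mathcal H$ is non-singular.

The correction term is $\chi(Z):=\mathbb E[\psi^{(1)}(W)\mid Z]$. Put $\Omega_*:=\Omega-4\mathbb E[\chi(Z)\chi(Z)']$.

**Theorem 3.** *Let Assumptions 1, 4 and 5 hold, together with Assumption 3 or 3′. Suppose $\Theta_*=\{\theta_o\}$ or, more generally, $\widehat\theta_n\xrightarrow{p}\theta_o$. Then*

$$
\text{(a)}\quad \sqrt n(\widehat\theta_n-\theta_o)=\mathcal H^{-1}\frac2{\sqrt n}\sum_{i=1}^n\big(\psi^{(1)}(W_i)-\chi(Z_i)\big)+o_p(1);
$$

$$
\text{(b)}\quad \sqrt n(\widehat\theta_n-\theta_o)\xrightarrow{d}\mathcal N(0,\mathcal H^{-1}\Omega_*\mathcal H^{-1}).
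$$

The proof uses neither Assumption 2 nor the lower bound on $f$. The next result determines how much of the original statement survives.

**Corollary 1.** *Let Assumptions 1, 4 and 5 hold, together with Assumption 3 or 3′.*

*(a) The law (1.2) holds if and only if $\widehat\theta_n\xrightarrow{p}\theta_o$ and $\chi(Z)=0$ almost surely. The second condition is automatic under Assumption 3′.*

*(b) The representation (1.1) holds only if $\Omega=0$.*

*(c) Under Assumption 3, the conclusions of Theorem 3 hold without an identification hypothesis if $\Theta$ is replaced by a sufficiently small closed ball centred at $\theta_o$.*

Since $\Omega-\Omega_*$ is positive semi-definite, the covariance matrix in (1.2) is correct or conservative whenever the MDep is consistent.

## 5 Conclusion

Under the conditions of TS, consistency is the only obstacle to asymptotic normality of the MDep, but their relevance condition does not secure it. Given consistency, the limit follows from classical facts about a single $U$-statistic. Its variance agrees with that of TS under median exogeneity and can be much smaller under independence. Their results on covariance estimation and relevance testing are not examined here.

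# Appendix

For a kernel $k(W_1,\dots,W_4)$, let $\mathbb U_nk$ be its average over ordered quadruples of distinct observations, and put $\mathbb D_nk:=\mathbb U_nk-\mathbb E[k]$. Three facts about one fixed kernel are used (Hoeffding, 1948, 1961). They extend from symmetric to arbitrary kernels by symmetrisation.

- **(U1)** If $\mathbb E|k|<\infty$, then $\mathbb D_nk\to0$ almost surely.
- **(U2)** If $\mathbb E[k^2]<\infty$, then $\mathbb E[(\mathbb D_nk)^2]\le4\mathbb E[k^2]/n$.
- **(U3)** If $\mathbb E[k^2]<\infty$ and $\mathbb E[k]=0$, then $\mathbb U_nk=n^{-1}\sum_{i=1}^n\sum_{j=1}^4k_j(W_i)+o_p(n^{-1/2})$, where $k_j(w):=\mathbb E[k\mid W_j=w]$.

One integrability remark is also needed. If $V=V(X)$ and $\widetilde V$ is integrable, then $V$ is integrable by Fubini's theorem, and (3.1) gives

$$
\mathbb E\|\mathcal ZV\|\le3\mu\,\mathbb E\|V\|<\infty. \tag{I}
$$

## A Proof of Theorem 1

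Put $I_\theta(y):=\mathbb 1\{U(\theta)\le y\}$ and $V:=g(X\theta)-g(X\theta_o)$. Then $|\widetilde V|\le M\|\theta-\theta_o\|$, and

$$
|\widetilde U(\theta)|=\int|\widetilde I_\theta(y)|\,dy,\qquad \int\big||\widetilde I_\theta(y)|-|\widetilde I_{\theta_o}(y)|\big|\,dy\le|V|+|V^\dagger|.
$$

By (I) and Fubini's theorem, $Q(\theta)=\int(\Gamma_\theta-\Gamma_{\theta_o})\,dy$, where $\Gamma_\theta(y):=\mathbb E[\mathcal Z|\widetilde I_\theta(y)|]$.

Let $J:=I_\theta(y)-\mathbb E[I_\theta(y)]$, so that $|\widetilde I_\theta(y)|=(J-J^\dagger)^2$. For $z\in\mathbb R^p$,

$$
\|z\|=c_p^{-1}\int\frac{1-\cos v'z}{\|v\|^{1+p}}\,dv
$$

with a constant $c_p>0$ (Székely et al., 2007, Lemma 1). Taking $p$ to be the dimension of $Z$, and using (3.1) and $\mathbb E[J]=0$,

$$
\Gamma_\theta(y)=-2\mathbb E[\mathcal ZJJ^\dagger]=-2\mathbb E[\|\widetilde Z\|JJ^\dagger]=\frac2{c_p}\int\frac{|\mathbb E[Je^{\mathrm iv'Z}]|^2}{\|v\|^{1+p}}\,dv.
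$$

This is twice the squared martingale difference divergence of Shao and Zhang (2014). It is non-negative and, by uniqueness of Fourier transforms, vanishes exactly when $I_\theta(y)\perp Z$.

Assumption 3 therefore gives $\Gamma_{\theta_o}\equiv0$ and $Q\ge0$. Moreover, $Q(\theta)=0$ if and only if $I_\theta(y)\perp Z$ for almost every $y$. By right-continuity in $y$, this is equivalent to $U(\theta)\perp Z$.

Now suppose $U(\theta)\perp Z$. Then $\mathbb E[V\mid Z]=\int\mathbb E[I_\theta(y)-I_{\theta_o}(y)\mid Z]\,dy$ is constant, so $\theta=\theta_o$ in case (a). In case (b), for all $u$ and $v$,

$$
\mathbb E[e^{\mathrm iuU}]\Big(\mathbb E[e^{-\mathrm iuV+\mathrm iv'Z}]-\mathbb E[e^{-\mathrm iuV}]\,\mathbb E[e^{\mathrm iv'Z}]\Big)=0.
$$

The second factor vanishes on a dense set, hence everywhere by continuity. Thus $V=X(\theta-\theta_o)\perp Z$, and Assumption 2 gives $\theta=\theta_o$. ∎

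## B Proof of Theorem 2

Define

$$
K:=a_{12}-a_{13}-a_{24}+a_{34}=\mathcal Z_{12}-\mathcal Z_{13}-\mathcal Z_{24}+\mathcal Z_{34},\qquad q_\theta:=K\big(|\widetilde U(\theta)|-|\widetilde U|\big).
$$

**Lemma B.1.** *$Q_n(\theta)=\mathbb U_nq_\theta$. Moreover, $\mathbb E[K\mid W_1,W_2]=\mathcal Z$ and $\mathbb E[K^2\mid W_1,W_2]\le C\omega^2$.*

*Proof.* Fix $i\ne j$. The average of $a_{ij}-a_{ik}-a_{jl}+a_{kl}$ over distinct $k,l\notin\{i,j\}$ is

$$
a_{ij}-\frac{A_i+A_j-2a_{ij}}{n-2}+\frac{A-2A_i-2A_j+2a_{ij}}{(n-2)(n-3)}=\frac{n-1}{n-3}\,\mathcal Z_{ij,n}.
$$

This proves the first claim. The second follows from (3.1), which also gives

$$
|K-\mathcal Z|=\big|(m(Z_1)-a_{13})+(m(Z_2)-a_{24})+a_{34}-\mu\big|\le m(Z_3)+m(Z_4)+a_{34}+\mu.
$$

The right side is square-integrable and independent of $[W_1,W_2]$, which proves the third claim. ∎

**Conclusion:** The map $\theta\mapsto q_\theta$ vanishes at $\theta_o$ and has the integrable Lipschitz constant $|K|M$. Its mean is $Q(\theta)$. By (U1), almost surely $Q_n\to Q$ on a countable dense subset of $\Theta$, and the Lipschitz constants $\mathbb U_n(|K|M)$ stay bounded. Hence $Q_n$ converges uniformly on the compact set $\Theta$ to the continuous function $Q$. Every limit point of $\widehat\theta_n$ therefore minimises $Q$. ∎

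## C Proof of Theorem 3

The three lemmata below use only Assumptions 1, 4, 5(a), 5(b), and 3 or 3′. Define

$$
\Delta(\theta):=\widetilde U-\widetilde U(\theta),\qquad s:=K\operatorname{sgn}(\widetilde U)\widetilde{X^g}',\qquad r_t:=q_{\theta_o+t}+s't.
$$

The variable $\Delta(\theta)$ is $\mathcal F$-measurable and has derivative $\widetilde{X^g}(\theta)$.

**Lemma C.1.** *$\mathbb E[s]=\mathbb E[\psi]=0$, and $Q(\theta_o+t)=\frac12t'\mathcal Ht+o(\|t\|^2)$.*

*Proof.* For $V=X^g$ or $V=X^{gg}$,

$$
\mathbb E[\mathcal Z\operatorname{sgn}(\widetilde U)\widetilde V]=0. \tag{C.1}
$$

Under Assumption 3′, this follows by conditioning on $\mathcal F$. Under Assumption 3, symmetry and (I) turn the left side into $2\mathbb E[\mathcal Z\operatorname{sgn}(\widetilde U)V]$. That is zero by (3.1), because $Z^\dagger\perp[W,U^\dagger]$. Thus $\mathbb E[s]=\mathbb E[\psi]=0$, and the second term of $\mathcal H$ vanishes.

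The identity $|u-b|-|u|=\int_0^b(2\cdot\mathbb 1\{u\le y\}-1)\,dy$ gives

$$
Q(\theta)=\mathbb E\Big[\mathcal Z\int_0^{\Delta(\theta)}(2F(y)-1)\,dy\Big].
$$

The expression inside the expectation has gradient $\mathcal Z(2F(\Delta(\theta))-1)\widetilde{X^g}(\theta)'$ and Hessian

$$
2\mathcal Zf(\Delta(\theta))\widetilde{X^g}(\theta)'\widetilde{X^g}(\theta)+\mathcal Z\big(2F(\Delta(\theta))-1\big)\widetilde{X^{gg}}(\theta).
$$

Both are continuous in $\theta$ and dominated by the integrable variable $C\omega(M^2+N)$. So $Q$ can be differentiated twice under the expectation. Since $2F(0)-1=-\mathbb E[\operatorname{sgn}(\widetilde U)\mid\mathcal F]$, (C.1) shows that $Q$ has gradient zero and Hessian $\mathcal H$ at $\theta_o$. ∎

Fix $\rho_0\in(0,1]$ such that $\theta_o+t\in\Theta$ whenever $\|t\|\le\rho_0$.

**Lemma C.2.** $\displaystyle\sup_{\|t\|\le\rho_0}\frac{|\mathbb D_nr_t|}{\|t\|^2+1/n}\xrightarrow{p}0.$

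*Proof.* Let $\|t\|\le\rho\le\rho_0$. If $|\widetilde U|>M\rho$, then $\widetilde U(\theta_o+t)$ has the sign of $\widetilde U$, so

$$
r_t=-K\operatorname{sgn}(\widetilde U)\big(\Delta(\theta_o+t)-\widetilde{X^g}t\big).
$$

The gradient of this expression has norm at most $|K|N\rho$. In all cases, $t\mapsto r_t$ is $2|K|M$-Lipschitz. On the ball of radius $\rho$, it therefore has Lipschitz constant

$$
L_\rho:=|K|\big(N\rho+2M\,\mathbb 1\{|\widetilde U|\le M\rho\}\big).
$$

Since $r_0=0$, also $|r_t|\le\rho L_\rho$ on that ball.

The density bound gives $\mathbb P(|\widetilde U|\le M\rho\mid\mathcal F)\le CM\rho$. Condition first on $[W_1,W_2]$, using Lemma B.1, and then on $\mathcal F$. This yields

$$
\mathbb E[L_\rho]+\mathbb E[L_\rho^2]\le C\rho\,\mathbb E\big[\omega(N+M^2)+\omega^2(N^2+M^3)\big]=:C_0\rho, \tag{C.2}
$$

and $C_0<\infty$ by Assumption 1(b).

Fix $\eta>0$ and a finite subset $T$ of the closed unit ball that has a point within $\eta$ of every point of that ball. Put

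$$
B_n(\rho):=\rho^{-1}|\mathbb D_nL_\rho|\,\eta+\rho^{-2}\sum_{v\in T}|\mathbb D_nr_{\rho v}|.
$$

By (U2) and (C.2), $\mathbb E[B_n(\rho)]\le2(\eta+|T|)\sqrt{C_0/(n\rho)}$. Given $\|t\|\le\rho$, choose $v\in T$ with $\|t-\rho v\|\le\eta\rho$. Then

$$
|\mathbb D_nr_t|\le|\mathbb D_nr_{\rho v}|+\eta\rho\big(\mathbb U_nL_\rho+\mathbb E[L_\rho]\big)\le\rho^2\big(B_n(\rho)+2C_0\eta\big).
$$

For $n\ge\rho_0^{-2}$, let $R_n$ consist of the radii $2^{-j}\rho_0$, $j\ge0$, that are at least $n^{-1/2}$. The smallest $\rho\in R_n$ with $\rho\ge\|t\|$ satisfies $\rho^2\le4(\|t\|^2+1/n)$. The supremum in the lemma is therefore at most

$$
4\sum_{\rho\in R_n}B_n(\rho)+8C_0\eta.
$$

The bounds on $\mathbb E[B_n(\rho)]$ form a geometric progression whose largest term is $O(n^{-1/4})$. The sum thus tends to zero in mean. Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma C.3.** $\displaystyle\mathbb U_ns=\frac2n\sum_{i=1}^n\big(\psi^{(1)}(W_i)-\chi(Z_i)\big)+o_p(n^{-1/2}).$

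*Proof.* The kernel $s$ is centred by Lemma C.1 and square-integrable by Lemma B.1, so (U3) applies. It is almost surely unchanged when $[W_1,W_3]$ and $[W_2,W_4]$ are interchanged. Hence $s_1=s_2=\psi^{(1)}$ and $s_3=s_4$.

Integrating out $W_4$ replaces $K$ by $\mathcal Z_{12}-\mathcal Z_{13}$. Since $\mathbb E[\psi]=0$,

$$
-s_3(w)=\mathbb E\big[h(z,Z_1)\operatorname{sgn}(U_1-U_2)(X_1^g-X_2^g)'\big].
$$

It remains to show that $-s_3(w)=\chi(z)$. Under Assumption 3′, both sides vanish by conditioning on $\mathcal F$.

Under Assumption 3, $Z_1\perp[U_1,W_2]$, so the term containing $X_2^g$ vanishes by (3.1). For the same reason, at an observation $w$ with disturbance $u$ and instrument $z$,

$$
\psi^{(1)}(w)=\mathbb E\big[h(z,Z_1)\operatorname{sgn}(U_1-u)X_1^{g\prime}\big]. \tag{C.3}
$$

Thus $-s_3(w)$ is the integral of (C.3) in $u$ against the law of $U$. That law is also the conditional law of $U$ given $Z=z$, so the integral is $\chi(z)$. ∎

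**Conclusion:** By Theorem 2, either hypothesis gives both $\widehat t:=\widehat\theta_n-\theta_o=o_p(1)$ and $\theta_o\in\Theta_*$. By Lemma C.1, $\mathcal H$ is then positive semi-definite. Being non-singular, it is positive definite.

Put $t^*:=\mathcal H^{-1}\mathbb U_ns$, which is $O_p(n^{-1/2})$ by Lemma C.3. Since $\mathbb E[s]=0$,

$$
Q_n(\theta_o+t)=Q(\theta_o+t)-t'\mathcal Ht^*+\mathbb D_nr_t.
$$

For any random $t=o_p(1)$, Lemmata C.1 and C.2 turn this into

$$
Q_n(\theta_o+t)=\tfrac12(t-t^*)'\mathcal H(t-t^*)-\tfrac12t^{*\prime}\mathcal Ht^*+o_p(\|t\|^2+1/n).
$$

Apply this at $\widehat t$ and at $t^*$, and write $d:=\widehat t-t^*$. With probability tending to one, $\theta_o+t^*\in\Theta$, and so

$$
0\ge Q_n(\widehat\theta_n)-Q_n(\theta_o+t^*)=\tfrac12d'\mathcal Hd+o_p(\|d\|^2+1/n).
$$

Positive definiteness forces $n\|d\|^2=o_p(1)$. With Lemma C.3, this is part (a). Part (b) follows from the central limit theorem, since $4\operatorname{var}[\psi^{(1)}(W)-\chi(Z)]=\Omega_*$. ∎

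## D Proof of Corollary 1

**Part (a):** The law (1.2) implies consistency. Given consistency, Theorem 3 makes (1.2) equivalent to $\Omega_*=\Omega$, that is, to $\chi(Z)=0$ almost surely. Under Assumption 3′, $\mathbb E[\psi\mid\mathcal F]=0$, so $\chi(Z)=0$.

**Part (b):** Since $\mathbb E[\psi]=0$, (1.1) also implies consistency. Comparing it with Theorem 3(a) gives $2\psi^{(1)}(W)=\chi(Z)$ almost surely. Conditioning on $Z$ yields $\chi(Z)=0$, and hence $\psi^{(1)}(W)=0$.

**Part (c):** Theorem 1 gives $Q\ge0$. By Lemma C.1 and Assumption 5(c), $\mathcal H$ is positive definite and $Q>0$ on a punctured ball around $\theta_o$. Apply Theorem 3 on that ball. ∎

## E Verification of the Examples

In each example the model is linear, $Z$ is bounded, and $X$ has all moments. Also, $X=0$ exactly when $Z=0$, almost surely. Assumptions 1 and 2 therefore hold. Sampling is independent and $\theta_o$ is interior. It remains to check exogeneity and Assumptions 5(b) and 5(c).

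Here $h(z_a,z_b)=\mathbb 1\{z_a\ne z_b\}-\frac12$. If $\Upsilon_z$ has the law of $\Upsilon$ given $Z=z$, then

$$
8\,\mathbb E[\mathcal Z|\widetilde\Upsilon|]=2\mathbb E|\Upsilon_0-\Upsilon_1^\dagger|-\mathbb E|\Upsilon_0-\Upsilon_0^\dagger|-\mathbb E|\Upsilon_1-\Upsilon_1^\dagger|. \tag{E.1}
$$

**Example 3.1.** For either $\theta_o\in\{0,1\}$, Assumption 3 holds by the symmetry of $\zeta$. The density $f$ is a mixture of $\mathcal N(b,2)$ densities with $b\in\{-2,0,2\}$, so Assumption 5(b) holds.

Put $\Lambda(b):=\mathbb E|b+\sqrt2\varepsilon|$ and $\sigma:=1-2\theta$. The residual $U(\theta)$ is $\zeta+\varepsilon$ when $Z=0$, and $\sigma\zeta+\varepsilon$ when $Z=1$. By (E.1),

$$
8Q(\theta)=\Lambda(1+\sigma)+\Lambda(1-\sigma)-\tfrac12\Lambda(2\sigma)-\tfrac12\Lambda(2)-\Lambda(0).
$$

Since $\Lambda''(b)=e^{-b^2/4}/\sqrt\pi$, Lemma C.1 gives

$$
\mathcal H=Q''(0)=Q''(1)=\frac{1-e^{-1}}{2\sqrt\pi}>0.
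$$

All the hypotheses of TS thus hold for both values of $\theta_o$.

**Example 3.2.** Given $\mathcal F$, $\widetilde U\sim\mathcal N(0,4-Z-Z^\dagger)$, so Assumptions 3′ and 5(b) hold. The residual is $\mathcal N(0,2)$ given $Z=0$, and $\mathcal N(0,1+\theta^2)$ given $Z=1$. By (E.1),

$$
Q(\theta)=\frac{\kappa(\theta)-\kappa(0)}{4\sqrt{2\pi}},\qquad \kappa(\theta):=2\sqrt{3+\theta^2}-2-\sqrt{2+2\theta^2}.
$$

Because $\kappa''(0)=2/\sqrt3-\sqrt2<0$, Lemma C.1 gives $\mathcal H<0$. Assumption 5(c) holds, and $\theta_o=0$ is a strict local maximum.

By strict concavity of the square root, $\kappa\ge0$, with equality exactly when $\theta^2=1$. Hence $\Theta_*=\{-1,1\}$, and Theorem 2 gives $|\widehat\theta_n|\to1$ almost surely.

**Example 3.3.** The hypotheses were checked in Example 3.1. The conditional variances of $U(\theta)$ given $Z$ are $2$ and $1+(1-2\theta)^2$. In $[-1/2,1/2]$ they agree only at zero. By Theorem 1, $\Theta_*=\{0\}$, so Theorem 3 applies.

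Let $\Phi$ be the standard normal distribution function. Formula (C.3) gives

$$
\psi^{(1)}(W)=\big(\tfrac12-Z\big)\lambda(U),\qquad \lambda(u):=\Phi(u+1)-\Phi(u-1).
$$

Therefore $\Omega=\mathbb E[\lambda(U)^2]$, whereas $\Omega_*=\operatorname{var}[\lambda(U)]$. Now $\mathbb E[\lambda(U)]=\Phi(\sqrt2)-\frac12>0.42$ and $0<\lambda\le\lambda(0)<0.69$. It follows that

$$
\frac{\Omega_*}{\Omega}=1-\frac{(\mathbb E[\lambda(U)])^2}{\mathbb E[\lambda(U)^2]}\le1-\frac{\mathbb E[\lambda(U)]}{\lambda(0)}<0.4.\qquad∎
$$
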